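# The Minimax Regret of Every Directed Feedback Graph, with High Probability and Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for each directed feedback graph with self-loops, the smallest regret that can be guaranteed with probability $1-\delta$. For every graph on $K$ actions, every horizon $T$, and every $\delta\le 1/K$ below a universal threshold, our upper and lower bounds differ by a universal constant. This holds for both oblivious and adaptive adversaries. Against adaptive adversaries, the same parameter gives the optimal regret at constant confidence and the optimal expected regret, up to a factor $O(\ln\ln K)$. Earlier graph-specific results lost polylogarithmic factors or covered only special graphs.

The parameter measures how much advantage can be hidden on a random action whose identity is revealed gradually. It has a closed form for undirected graphs. For long horizons the high-probability rate is $\sqrt{\Lambda T\ln(1/\delta)}$, where $\Lambda$ is a graph invariant that can be of larger order than the independence number. We evaluate $\Lambda$ for tournaments, grids and partial orders. The upper bound is existential and uses a form of Thompson sampling that conditions on its own failure.

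## 1 Introduction

In online learning with a feedback graph [17], playing an action reveals the losses of its out-neighbours. The complete graph gives prediction with expert advice, and the graph with only self-loops gives multi-armed bandits. Up to logarithmic factors, the optimal regret over a long horizon is $\sqrt{\alpha T}$, where $\alpha$ is the independence number [1, 2]. For undirected graphs, Eldowa, Esposito, Cesari and Cesa-Bianchi [9] sharpened the upper bound to $O(\sqrt{\alpha T\ln(eK/\alpha)})$. Chen, He and Zhang [8] matched it on disjoint unions of equal cliques.

Two problems are left open in [9, Appendices E and F]. One is to find the rate of a given graph, rather than that of the worst graph with given $K$ and $\alpha$. The other is to understand the extra logarithmic factors in the bounds for directed graphs. We treat the two together, for high-probability regret and for expected regret against adaptive adversaries.

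We introduce a quantity $\Gamma_\delta(G,T)$ whose definition involves neither a learner nor losses. Theorems 1 and 2 show that, for small $\delta\le1/K$, the optimal regret at confidence $1-\delta$ is $\Theta(\Gamma_\delta)$ with universal constants. To our knowledge, this is the first constant-factor characterization that holds for all directed graphs with self-loops and all horizons. Against adaptive adversaries, larger $\delta$ and expected regret are covered up to a factor $O(\ln\ln K)$.

Theorems 3 to 5 evaluate the parameter. One consequence is the bound
$$O\Big(\sqrt{\alpha T\,\ln(K/\delta)\,\ln(e\,\mathrm{mas}/\alpha)}\Big),$$
where $\mathrm{mas}$ is the size of a largest induced acyclic subgraph. Undirected graphs have $\mathrm{mas}=\alpha$, so the last factor fades as the graph approaches an undirected one. A bound with this behaviour was asked for in [9].

Our results have two main limitations. The learner comes from fixed-point and minimax theorems, and we do not give an efficient implementation. Also, the expected regret against *oblivious* adversaries, which is the criterion of [9], is determined only up to a factor $O(\sqrt{\ln K})$.

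### 1.1 Additional related work

The closest work is by Kocák and Carpentier [13]. They determine the expected regret of every directed graph with self-loops, at every horizon, up to polylogarithmic factors. They also identify the role of costly but informative actions at short horizons. High-probability upper bounds include $O(\sqrt{\mathrm{mas}\,T\ln(K/\delta)})$ [2] and $\widetilde O(\sqrt{\alpha T})$ [16, 19]. In expectation, $O(\sqrt{\alpha T\ln^3K})$ is known for directed graphs [22].

Our upper bound builds on the information-theoretic analysis of Thompson sampling [20] and its combination with minimax duality [5]. See [6] for this method on feedback graphs. Variational quantities such as the information ratio [14] and the decision-estimation coefficient [11] control adversarial regret in great generality, but leave logarithmic gaps. We also borrow self-tuned rates [4] and the choice of exploration by convex optimization [15]. A different fixed-point sampling rule appears in [21]. Changes of measure were used for high-probability bandit lower bounds in [12].

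## 2 Problem Setting

Let $G$ be a known directed graph on $V=[K]$, with $K\ge2$. We write $v\to i$ if playing $v$ reveals the loss of $i$, and we assume $i\to i$ for all $i$. Let $N(i)=\{v:v\to i\}$. For a vector $x\ge0$, write $x(U)=\sum_{v\in U}x(v)$ and $|x|=x(V)$. Self-loops are ignored in the definitions of $\alpha$ and $\mathrm{mas}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

In round $t\in[T]$, the adversary picks $\ell_t\in[0,1]^V$ while the learner picks $I_t\in V$. The learner then observes $\ell_t(i)$ for all $i$ with $I_t\to i$. Both may randomize. An *adaptive* adversary may use $I_1,\dots,I_{t-1}$, and an *oblivious* one may not. The regret is
$$\mathrm{Reg}=\max_{i\in V}\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big).$$

Let $\mathsf R_\delta$ be the infimum of all $r$ such that some learner has $\mathbb P(\mathrm{Reg}>r)\le\delta$ against every adaptive adversary. Let $\mathsf R$ be the minimax value of $\mathbb E[\mathrm{Reg}]$. The versions for oblivious adversaries are $\mathsf R^{\rm obl}_\delta$ and $\mathsf R^{\rm obl}$.

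A *revelation* is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ and a random vertex $X$. We write
$$p_t(i)=\mathbb P(X=i\mid\mathcal F_t),\qquad P_t(i)=p_t(N(i)).$$
A *drift* is an adapted sequence $\epsilon_t\in[0,1]^V$. Its *exposure* at $v$ is
$$J_t(v)=\sum_{i:\,v\to i}p_t(i)\,\epsilon_t(i)^2 .$$
Exchanging the order of summation gives
$$\mathbb E[J_t(X)]=\mathbb E[\epsilon_t(X)^2P_t(X)].\tag{1}$$

**Definition.** Let $\delta\le1/e$ and $R,\lambda>0$. A revelation with a drift is an *$(R,\lambda)$-schedule* if:

- (S1) $\mathbb P\big(\sum_t\epsilon_t(X)\ge R\big)\ge1/2$;
- (S2) $\mathbb E\sum_tJ_t(X)\le\lambda$;
- (S3) $J_t(v)\le\lambda/R$ for all $t$ and $v$;
- (S4) $\epsilon_t(i)=0$ unless $\delta\,p_t(i)\le e^{-\lambda}$.

We let $\Gamma_\delta=\Gamma_\delta(G,T)$ be the supremum of $R$ over all schedules.

One may think of $X$ as a hidden best action and of $\epsilon_t(X)$ as its advantage in round $t$. Then $J_t(v)$ is the evidence of this advantage obtained by playing $v$. Condition (S2) limits the evidence collected by sampling from $p_t$, and (S3) limits what any single action offers. Condition (S4) says that $\lambda$ units of evidence are outweighed by the allowed failure probability and the remaining uncertainty about $X$.

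## 3 Thompson Sampling Conditioned on Failure

In this section the adversary's strategy is drawn from a finite prior. The filtration $\mathcal F_t$ records the learner's actions and observations before round $t$, and $I_t$ is drawn from an $\mathcal F_t$-measurable distribution $\pi_t$. Put $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_t]$.

The best action in hindsight may depend on the learner's own randomization. We therefore need an information inequality that allows conditioning on an arbitrary event.

**Lemma 1.** *Fix an action $i$ and an event $B$. Let $O_t=\pi_t(N(i))$ and $\Delta_t=\big(\bar\ell_t(i)-\mathbb E[\ell_t(i)\mid\mathcal F_t,B]\big)_+$, with $\Delta_t=0$ where $\mathbb P(B\mid\mathcal F_t)=0$. Then*
$$\mathbb E\Big[\sum_{s\ge t}O_s\Delta_s^2\,\Big|\,\mathcal F_t,B\Big]\le16\ln\frac1{\mathbb P(B\mid\mathcal F_t)}.$$

*Proof.* Let $\eta_s=\Delta_s/4$ and $y_s=\ell_s(i)\mathbb 1\{I_s\to i\}$. Set
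$$A_s=\eta_s\big(O_s\bar\ell_s(i)-y_s\big),\qquad A'_s=\eta_s\big(y_s-O_s\ell_s(i)\big).$$
The $A_s$ are martingale differences for the learner's filtration. The $A'_s$ are martingale differences for that filtration enlarged by the adversary's strategy. Both are bounded by $1$ in absolute value and have conditional variance at most $\eta_s^2O_s$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, both $\exp\sum_{s\ge t}(A_s-\eta_s^2O_s)$ and $\exp\sum_{s\ge t}(A'_s-\eta_s^2O_s)$ have mean at most $1$ given $\mathcal F_t$. By Cauchy–Schwarz, $\mathbb E[e^M\mid\mathcal F_t]\le1$ for
$$M=\sum_{s\ge t}\Big(\tfrac12\eta_sO_s\big(\bar\ell_s(i)-\ell_s(i)\big)-\eta_s^2O_s\Big).$$
Jensen's inequality gives $\mathbb E[M\mid\mathcal F_t,B]\le\ln(1/\mathbb P(B\mid\mathcal F_t))$. Given $\mathcal F_s$ and $B$, the $s$-th term of $M$ has mean $O_s\Delta_s^2/16$. ∎

Define
$$m_\delta=1+\Big\lfloor\log_2\frac{\ln(K/\delta)}{\ln(1/\delta)}\Big\rfloor .$$
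We have $m_\delta\le2$ for $\delta\le1/K$, and $m_\delta\le C\ln\ln(4K)$ for all $\delta\le1/e$.

**Theorem 1.** *For every $G$, $T$ and $\delta\le1/e$, both $\mathsf R_\delta$ and $\mathsf R$ are at most $Cm_\delta\Gamma_\delta$.*

*Proof.* **Step 1: reduction to a Bayesian statement.** Rounding losses down to multiples of $1/T$ changes the regret by at most $1$, and $\Gamma_\delta\ge1$ by Lemma 2 in Appendix A. We may thus assume that both players have finitely many deterministic strategies.

Fix a prior on the adversary's strategies. Fix also a set $\mathcal E$ of outcomes, where an outcome is a strategy together with an action sequence. We will construct a policy under which
$$\mathbb P(\mathcal E)\le\delta\qquad\text{or}\qquad\mathbb E[\mathrm{Reg}\mid\mathcal E]\le C_1m_\delta\Gamma_\delta ,\tag{2}$$
with $C_1$ universal. Taking $\mathcal E=\{\mathrm{Reg}>C_1m_\delta\Gamma_\delta\}$ forces the first alternative. Taking all outcomes forces the second. The minimax theorem for finite games then gives both claims.

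**Step 2: the policy.** Let $X$ be the best action in hindsight, with ties broken by index. Put $R=2\Gamma_\delta$ and $\lambda_k=2^k\ln(1/\delta)$ for $0\le k<m_\delta$. Let $\phi_k$ be a continuous $[0,1]$-valued function that equals $1$ on $[\lambda_k,2\lambda_k]$ and vanishes outside $[\lambda_k/2,4\lambda_k]$.

To each history of length $t-1$ consistent with the prior, attach a probability vector $p_t$ and exploration vectors $u_t^k\in[0,1]^V$. These define the policy
$$\pi_t=\frac{p_t+u_t}{1+|u_t|},\qquad u_t=\sum_ku_t^k .$$
Along each history, define recursively
$$L_t(i)=\ln\frac1{\delta\max\{p_t(i),1/K\}},\qquad S_t^k(i)=R+\sum_{s<t}\epsilon_s^k(i),$$
$$e_{t,i}^k(z)=\phi_k(L_t(i))\min\Big\{1,\frac{\lambda_k}{S_t^k(i)\,z}\Big\},\qquad\epsilon_t^k(i)=e_{t,i}^k\big((p_t+u_t^k)(N(i))\big).$$
The minimum is $1$ at $z=0$. Let $\bar p_t(i)=\mathbb P(\mathcal E,X=i\mid\mathcal F_t)$. The posterior on strategies given a history does not depend on the policy, so $\bar p_t$ is defined at every such history and is continuous in the policy.

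We require two conditions at every history:

- (F1) $\bar p_t=|\bar p_t|\,p_t$;
- (F2) each $u_t^k$ maximizes, over $u\ge0$, the concave function
$$\sum_ip_t(i)\int_0^{(p_t+u)(N(i))}e_{t,i}^k(z)^2\,dz-\frac{\lambda_k}R|u| .$$

The integrals are bounded, so maximizers exist. Let $J_t^k$ be the exposure of $\epsilon_t^k$. At a maximizer, $J_t^k(v)\le\lambda_k/R$ for all $v$, with equality when $u_t^k(v)>0$. Hence
$$|u_t^k|=\frac R{\lambda_k}\sum_ip_t(i)\,\epsilon_t^k(i)^2\,u_t^k(N(i))\le\langle p_t,\epsilon_t^k\rangle\le1.\tag{3}$$

Given any choice of the vectors $p_t,u_t^k$ at all histories, compute from it the vectors $\bar p_t$ and the objectives in (F2). Map the choice to the set of new choices that solve (F1) and (F2) for these data. This correspondence acts on a compact convex set, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point, and we use its policy.

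Suppose now that $\mathbb P(\mathcal E)>\delta$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. By (F1), $(\mathbb Q,\mathcal F_t,X)$ is a revelation with posteriors $p_t$.

**Step 3: the total drift is small.** Fix $k$ and $s\ge1$. Let $B=\{\sum_t\epsilon_t^k(X)\ge sR\}$, and suppose $q=\mathbb Q(B)>0$. Consider the truncated drift
$$\tilde\epsilon_t(i)=\epsilon_t^k(i)\,\mathbb 1\{S_t^k(i)\le(s+1)R\}.$$
On $B$, its total at $X$ is at least $sR$. Its exposure is at most $\lambda_k/R$, and it satisfies (S4) with $\lambda_k/2$. Since $x\le2\ln(1+x)$ on $[0,1]$,
$$\sum_t\tilde\epsilon_t(i)^2P_t(i)\le\lambda_k\sum_t\frac{\tilde\epsilon_t(i)}{S_t^k(i)}\le2\lambda_k\ln(s+2).$$
Lemma 3 in Appendix A, with $\nu=q/(2+2\ln(2/q))$, gives
$$R>\Gamma_\delta\ge R\min\Big\{s,\ \Big(\frac{s^2\nu}{4\ln(s+2)}\Big)^{1/2},\ \Big(\frac{s^2\nu}2\Big)^{1/3}\Big\}.$$
Thus $s^2\nu\le4\ln(s+2)$, which implies $q\le Cs^{-7/4}$. Integrating this tail bound,
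$$\|S_{T+1}^k(X)\|_{L^{3/2}(\mathbb Q)}\le CR.\tag{4}$$
By (3) and (4), $\mathbb E_{\mathbb Q}\sum_t|u_t|\le Cm_\delta R$.

**Step 4: the conditional regret.** Let $O_t(i)$ and $\Delta_t(i)$ be as in Lemma 1 for the event $\mathcal E\cap\{X=i\}$. Write
$$\ell_t(I_t)-\ell_t(X)=\big[\ell_t(I_t)-\langle\pi_t,\bar\ell_t\rangle\big]+\langle\pi_t-p_t,\bar\ell_t\rangle+\big[\langle p_t,\bar\ell_t\rangle-\bar\ell_t(X)\big]+\big[\bar\ell_t(X)-\ell_t(X)\big].$$

Because of the self-loops, the first terms are $\mathbb P$-martingale differences. By Hoeffding's lemma and Jensen's inequality, their sum has $\mathbb Q$-mean at most $\min\{T,\sqrt{T\ln(1/\delta)}\}$, which is at most $\Gamma_\delta$ by Lemma 2. The second term is at most $|u_t|$. The third has $\mathbb Q$-mean zero. The fourth has $\mathbb Q$-mean at most $\mathbb E_{\mathbb Q}\Delta_t(X)$. It remains to bound $\mathbb E_{\mathbb Q}\sum_t\Delta_t(X)$, and from here on we omit the argument $X$.

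Let $\mathcal T_k=\{t:L_t\in[\lambda_k,2\lambda_k)\}$. These sets partition $[T]$. For $t\in\mathcal T_k$,
$$\Delta_t\le|u_t|+\epsilon_t^k+\frac{2S_t^k}{\lambda_k}O_t\Delta_t^2.\tag{5}$$
This is immediate if $|u_t|\ge1$ or $\Delta_t\le\epsilon_t^k$. Otherwise $\epsilon_t^k<1$ and $(p_t+u_t^k)(N(X))\le2O_t$. Then $\epsilon_t^k\ge\lambda_k/(2S_t^kO_t)$, and (5) follows from $\Delta_t\le\Delta_t^2/\epsilon_t^k$.

Next let $Z=\max_t(\ln(1/\bar p_t)-L_t)_+$. If $Z\ge z>0$, then for some $t$ either $\mathbb P(\mathcal E\mid\mathcal F_t)\le\delta e^{-z}$ or $\bar p_t\le\delta e^{-z}/K$. Lemma 2(a), applied to $\mathcal E$ and to each $\mathcal E\cap\{X=i\}$, gives $\mathbb Q(Z\ge z)\le2e^{-z}$.

Finally, put $w_s=\epsilon_s^k+R\,\mathbb 1\{s=\min\mathcal T_k\}$. This weight is determined by $\mathcal F_s$ and $X$, and it vanishes unless $L_s\le4\lambda_k$. For $t\in\mathcal T_k$ we have $S_t^k\le\sum_{s\le t}w_s$. Lemma 1 therefore gives
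$$\mathbb E_{\mathbb Q}\sum_{t\in\mathcal T_k}S_t^kO_t\Delta_t^2\le\mathbb E_{\mathbb Q}\sum_sw_s\sum_{t\ge s}O_t\Delta_t^2\le16\,\mathbb E_{\mathbb Q}\big[S_{T+1}^k(4\lambda_k+Z)\big]\le C\lambda_kR .$$
The last step uses Hölder's inequality, (4), and $\lambda_k\ge1$. Summing (5) over $t$ and $k$ proves (2). ∎

## 4 A Matching Lower Bound via Hidden Drifts

**Theorem 2.** *There is a universal $\delta_0\in(0,1/e]$ such that, for every $G$ and $T$:*

- *(a) $\mathsf R_\delta\ge c\,\Gamma_\delta$ for all $\delta\le\delta_0$;*
- *(b) $\mathsf R_\delta^{\rm obl}\ge c\,\Gamma_\delta$ for all $\delta\le\min\{\delta_0,1/K\}$;*
- *(c) $\mathsf R\ge c\,\Gamma_{1/e}$;*
- *(d) $\mathsf R^{\rm obl}\ge c\,\Gamma_{1/(2K)}/\sqrt{\ln K}$.*

The proof is in Appendix B. Given a schedule, the adversary raises the mean loss of each action in proportion to its exposure. By (S2), this costs $X$ little, while the learner pays for all the evidence it collects. An advantage planted on $X$ then goes unnoticed with probability at least $ce^{-\lambda/25}$, which suffices when $\delta\le1/K$.

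For larger $\delta$, an adaptive adversary makes this attempt on all actions at once. It balances the attempts so that the law of the observations is exactly unchanged. Condition (S4) supplies enough independent attempts for one to succeed.

Combining the two theorems gives our main result.

**Corollary 1.** *For every directed graph with self-loops and every horizon:*

1. *If $\delta\le\min\{\delta_0,1/K\}$, then $c\,\Gamma_\delta\le\mathsf R_\delta^{\rm obl}\le\mathsf R_\delta\le C\,\Gamma_\delta$.*
2. *If $\delta\le\delta_0$, then $c\,\Gamma_\delta\le\mathsf R_\delta\le C\,\Gamma_\delta\ln\ln(4K)$.*
3. *$c\,\Gamma_{1/e}\le\mathsf R\le C\,\Gamma_{1/e}\ln\ln(4K)$.*
4. *$c\,\Gamma_{1/(2K)}/\sqrt{\ln K}\le\mathsf R^{\rm obl}\le C\,\Gamma_{1/(2K)}$.*

Both ends of item 4 occur, the lower one for bandits [3] and the upper one for experts [7]. So $\Gamma_{1/(2K)}$ cannot determine $\mathsf R^{\rm obl}$ more precisely.

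## 5 Evaluating the Parameter

The proofs for this section are in Appendix C. For undirected graphs, the filtration can be dropped.

**Theorem 3.** *Let $G$ be undirected, with adjacency matrix $A$ having ones on the diagonal. For a probability vector $p$, put $\lambda(p)=\ln\frac1{\delta\|p\|_\infty}$. For all $T$ and $\delta\le1/e$, we have $g\le\Gamma_\delta\le10g$, where*
$$g=\max_p\ \min\Big\{T,\ \Big(\frac{T\lambda(p)}{p^\top Ap}\Big)^{1/2},\ \Big(\frac{T^2\lambda(p)}{\|Ap\|_\infty}\Big)^{1/3}\Big\}.$$

For general graphs and long horizons, the dependence on $T$ and $\delta$ separates from the dependence on $G$. Define the *dynamic independence number* $\Lambda=\Lambda(G)$ as the supremum of all $y$ such that some revelation, of any length $n$, satisfies
$$\mathbb P\Big(\frac1n\sum_{t=1}^n\frac1{P_t(X)}\ge y\Big)\ge\frac12.\tag{6}$$

**Theorem 4.** *We always have $\Gamma_\delta\le C\sqrt{\Lambda T\ln(K/\delta)}$. If $\delta\le\min\{\delta_0,1/K\}$ and $T\ge12K^4\ln(1/\delta)$, then $\mathsf R_\delta$ and $\mathsf R_\delta^{\rm obl}$ are both $\Theta\big(\sqrt{\Lambda T\ln(1/\delta)}\big)$.*

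Let $\alpha_d$ be the largest size of a set in which each vertex is adjacent, in either direction, to fewer than $d$ others. Thus $\alpha_1=\alpha$ and $\alpha_d\le d\alpha$. Put $d_k=2^{2^k-1}$ and $h=\max_{d\le K}(\alpha_d/d)\log_2(2d)$.

**Theorem 5.**

- *(a) $\alpha\le\Lambda\le8\alpha\ln(2e\,\mathrm{mas}/\alpha)$.*
- *(b) If $G$ has $b$ disjoint acyclic sets of size $M$ with no edges between them, then $\Lambda\ge\frac b4\ln(1+M/4)$.*
- *(c) $\sqrt\Lambda\le6\sum_{k\ge0}\sqrt{2^k\alpha_{d_k}/d_k}\le C\sqrt h\,\ln\ln(4K)$.*
- *(d) If $\to$ is a partial order, then $\Lambda\ge ch$.*

Parts (c) and (d) make the rate in Theorem 4 explicit for every partial order, up to a factor $O(\ln\ln K)$. In the following cases the order of $\Lambda$ is exact.

| Graph | Order of $\alpha$ | Order of $\Lambda$ |
|---|---|---|
| Undirected | $\alpha$ | $\alpha$ |
| Any tournament | $1$ | $\ln(2\,\mathrm{mas})$ |
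| Uniformly random tournament, with high probability | $1$ | $\ln\ln K$ |
| Total order (one-sided feedback) | $1$ | $\ln K$ |
| Grid $[n]^D$ with coordinatewise order, fixed $D\ge2$ | $n^{D-1}$ | $n^{D-1}$ |

In particular, one-sided feedback incurs an extra logarithm in dimension one and in no higher dimension.

## 6 Conclusions and Future Work

A single parameter gives the optimal high-probability regret of each directed graph with self-loops, at each horizon, up to a universal constant. Against adaptive adversaries it also gives the optimal expected regret up to a factor $O(\ln\ln K)$. We do not know whether that factor is needed.

Other open problems are to attain the rate in polynomial time and to allow missing self-loops. It also remains to close the $\sqrt{\ln K}$ gap for expected regret against oblivious adversaries on directed graphs.

## A Auxiliary Results

**Lemma 2.**

- *(a) For every event $B$ and $z>0$, $\mathbb P\big(B\cap\{\min_t\mathbb P(B\mid\mathcal F_t)\le z\}\big)\le z$.*
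- *(b) Every schedule has $\lambda\le\ln(2K/\delta)$, and one may assume $\lambda\ge\ln(1/\delta)$.*
- *(c) $\min\{T,\sqrt{T\ln(K/\delta)}\}\le\Gamma_\delta\le T$.*

*Proof.* For (a), condition on the first time at which $\mathbb P(B\mid\mathcal F_t)\le z$.

For (b), apply (a) to each event $\{X=i\}$. With (S1) and (S4), this gives $1/2\le Ke^{-\lambda}/\delta$. Raising $\lambda$ to $\ln(1/\delta)$ preserves all four conditions.

For (c), take the trivial filtration, uniform $X$, constant drift $R/T$, and $\lambda=\ln(K/\delta)$. The upper bound follows from (S1). ∎

**Lemma 3.** *Let a drift satisfy (S4) with $\lambda$ and have exposure at most $j$. Let $B$ be an event of probability $q>0$ on which*
$$\sum_t\epsilon_t(X)\ge r\qquad\text{and}\qquad\sum_t\epsilon_t(X)^2P_t(X)\le a .$$
*With $\nu=q/(2+2\ln(2/q))$, we have*
$$\Gamma_\delta\ge\min\big\{r,\ r(\nu\lambda/a)^{1/2},\ (r^2\nu\lambda/j)^{1/3}\big\}.$$

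*Proof.* Let $R$ be this minimum and $\lambda'=\lambda/(1+\ln(2/q))$. Work under $\mathbb P(\cdot\mid B)$, with posteriors $p'_t$ and drift
$$\epsilon'_t=(R/r)\,\epsilon_t\,\mathbb 1\{\mathbb P(B\mid\mathcal F_t)>q/2\}.$$
We check that this is an $(R,\lambda')$-schedule.

By Lemma 2(a), all the indicators equal $1$ with probability at least $1/2$. This gives (S1). Whenever the indicator is $1$, we have $p'_t\le2p_t/q$. So by (1), the left side of (S2) is at most $(R/r)^2\,2a/q\le\lambda'$. Similarly, the exposure is at most $(R/r)^2\,2j/q\le\lambda'/R$. Finally, if $\epsilon'_t(i)>0$, then
$$\ln\frac1{\delta p'_t(i)}\ge\max\{1,\lambda-\ln(2/q)\}\ge\lambda' .$$
This is (S4). ∎

**Lemma 4.** *For $\delta$ below a universal constant, $\mathsf R_\delta^{\rm obl}\ge c\min\{T,\sqrt{T\ln(K/\delta)}\}$. Also, $\mathsf R^{\rm obl}\ge c\min\{T,\sqrt{T\ln K}\}$.*

*Proof.* These are full-information bounds. We use the standard estimate
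$$\mathbb P\big(\mathrm{Bin}(T,\tfrac12)\ge T/2+r\big)\ge ce^{-Cr^2/T}\qquad(0\le r\le T/2).$$
In both constructions below, the learner's loss is distributed as $\mathrm{Bin}(T,\frac12)$.

First give actions 1 and 2 complementary fair-coin losses, and let all other actions copy action 1. The best loss is at most $T/2$. So the regret is at least $c\min\{T,\sqrt{T\ln(1/\delta)}\}$ with probability greater than $\delta$, and its mean is at least $c\sqrt T$. This settles the case of bounded $K$.

For large $K$, also consider independent fair coins, and let $r=c\min\{T,\sqrt{T\ln K}\}$. With probability at least $3/4$, some action has loss at most $T/2-r$. With probability at least $1/2$, the learner's loss is at least $T/2$. Hence $\mathbb P(\mathrm{Reg}\ge r)\ge1/4$. The expected excess of the best loss over $T/2$ is at most $2^{-K}\sqrt T$, so $\mathbb E[\mathrm{Reg}]\ge3r/4-2^{-K}\sqrt T\ge r/2$. ∎

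## B Proof of the Lower Bound

### I. Preliminaries

Fix a learner and an $(R,\lambda)$-schedule with $\ln(1/\delta)\le\lambda\le\ln(2K/\delta)$. By truncating the drift, assume that $\sum_t\epsilon_t(i)\le R$ for all $i$. Let $\sigma_i$ be the round in which this sum reaches $R$, if there is one.

Set $\theta=2^{-8}$ and $\beta=2^{-14}$. We choose a small universal $\kappa\le1/8$ below, and then a large universal $C_0$. If $R<C_0\sqrt{T\lambda}$, Lemma 4 already gives lower bounds of order $R$. So assume $R\ge C_0\sqrt{T\lambda}$.

Define
$$c_t(v)=\theta\kappa RJ_t(v)/\lambda,\qquad\mu_t(v)=\tfrac12+c_t(v).$$
By (S3) and (S2),
$$0\le c_t(v)\le\theta\kappa,\qquad\mathbb E\sum_tc_t(X)\le\theta\kappa R.\tag{7}$$

The *null adversary* draws a point $\omega$ of the revelation, and then independent Bernoulli losses with means $\mu_t(v)$. Call the resulting law $\mathbb P_0$. The *view* at time $t$ consists of $\mathcal F_t$, the learner's randomness, and the actions and observations through round $t$. Under $\mathbb P_0$, the law of $X$ given this view is $p_t$.

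Say that an adversary *succeeds* if $\mathrm{Reg}\ge\kappa R/2$. Each adversary below also satisfies
$$\mathbb E[\max\{-\mathrm{Reg},0\}]\le\kappa R/128+\sqrt T.\tag{8}$$

Let $Y_t=\sum_{s\le t}c_s(I_s)$. Under $\mathbb P_0$, the regret to $X$ equals $Y_T-\sum_tc_t(X)$ plus a martingale of variance at most $T$. This gives (8) for the null adversary. If $\mathbb P_0(Y_T\ge\kappa R)\ge1/8$, then by Markov's and Chebyshev's inequalities the null adversary succeeds with probability at least $1/20$. In parts II to IV we therefore assume $\mathbb P_0(Y_T\ge\kappa R)<1/8$.

### II. Many actions are poorly examined

Let $D(i)=\sum_t\epsilon_t(i)^2\mathbb 1\{I_t\to i\}$. Let $W_t(i)$ be the likelihood ratio of the observed losses of $i$ through round $t$, for means $\mu_s(i)-\kappa\epsilon_s(i)$ against means $\mu_s(i)$. Let
$$\xi(i)=\sum_{t\le\sigma_i}\Big[\big(\ell_t(I_t)-\mu_t(I_t)\big)-\mathbb 1\{I_t\to i\}\big(\ell_t(i)-\mu_t(i)\big)\Big].$$
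Call $i$ *good* if $\sigma_i$ exists and
$$\sum_{t\le\sigma_i}c_t(i)\le\frac{\kappa R}8,\quad D(i)\le\frac{64\lambda}\theta,\quad\max_tW_t(i)\le32,\quad W_T(i)\ge e^{-\lambda/25},\quad\xi(i)\ge-6\sqrt T .$$
The drift of $i$ vanishes after $\sigma_i$, so goodness is determined by the view at time $\sigma_i$.

For $i=X$, the first, third and fifth conditions each fail with probability at most $1/32$. This follows from (7), Doob's inequality and Chebyshev's inequality, respectively.

For the second condition,
$$\mathbb E_0\sum_t\mathbb 1\{Y_{t-1}<\kappa R\}\,\epsilon_t(X)^2\,\mathbb 1\{I_t\to X\}=\mathbb E_0\sum_t\mathbb 1\{Y_{t-1}<\kappa R\}\,J_t(I_t)\le\frac{2\lambda}\theta .$$
So it fails with probability at most $1/8+1/32$.

For the fourth, condition on $\omega$. Each factor of $W_T(X)$ has the form $1+y_t$, where $y_t$ is conditionally centred and $|y_t|\le4\kappa\epsilon_t(X)\le1/2$. Thus $\ln(1+y_t)\ge y_t-y_t^2$. Stop just before the running sum defining $D(X)$ exceeds $64\lambda/\theta$. Up to that time, $\sum y_t^2\le2^{10}\kappa^2\lambda/\theta$. Since $\lambda\ge1$, Chebyshev's inequality shows that, for small enough $\kappa$, the probability that the second condition holds and the fourth fails is at most $1/32$.

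Together with (S1), these estimates give $\mathbb P_0(X\text{ is good})\ge1/2-9/32>1/5$.

Put $M=\delta e^\lambda$. Rank the good actions by $\sigma_i$, breaking ties by index. The rank of $i$ is determined by the view at time $\sigma_i$, and (S4) gives $p_{\sigma_i}(i)\le1/M$. So $X$ is good and of rank at most $M/10$ with probability at most $1/10$. Consequently,
$$\mathbb P_0(\text{more than }M/10\text{ actions are good})\ge1/10.\tag{9}$$

We record one more fact. Suppose that $i$ is good and that, given $\omega$ and the view, its unobserved losses are independent with means $\mu_t(i)-\kappa\epsilon_t(i)$. By Cauchy–Schwarz, its drift on observed rounds totals at most $\sqrt{TD(i)}$. So the regret to $i$ at time $\sigma_i$ has conditional mean at least
$$\kappa\big(R-\sqrt{TD(i)}\big)-\kappa R/8-6\sqrt T\ge\tfrac34\kappa R,$$
when $C_0$ is large. Its conditional variance is at most $T/4$. Hence
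$$\text{the regret to }i\text{ at time }\sigma_i\text{ is at least }\kappa R/2\text{ with conditional probability at least }1/2.\tag{10}$$

### III. An oblivious adversary

Draw $\omega$, lower the mean loss of $X$ by $\kappa\epsilon_t(X)$, and set all losses to zero after $\sigma_X$. Up to time $\sigma_X$, the joint law of $\omega$ and the view has density $W_{\sigma_X}(X)$ with respect to $\mathbb P_0$. By (10), this adversary succeeds with probability at least
$$\tfrac1{10}e^{-\lambda/25}.\tag{11}$$
In each round, the regret to $X$ has conditional mean at least $-c_t(X)$. So (8) holds.

### IV. An adaptive adversary

Draw $\omega$, and secretly mark each action independently with probability $\beta$. Freeze $W_t(i)$ once it exceeds $32$. In round $t$, write $b=\beta W_{t-1}(i)$ and draw $\ell_t(i)$ from the Bernoulli law with mean
$$\begin{cases}\mu_t(i)&\text{if }W(i)\text{ is frozen},\\ \mu_t(i)-\kappa\epsilon_t(i)&\text{otherwise, if }i\text{ is marked},\\ \mu_t(i)+\kappa\epsilon_t(i)\,b/(1-b)&\text{otherwise.}\end{cases}$$
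The draws are independent across actions.

By induction on $t$, given $\omega$ and the view, the marks are independent with probabilities $\beta W_t(i)$. Indeed, the last two means average to $\mu_t(i)$ under the weights $b$ and $1-b$. Bayes' rule then multiplies $b$ by the new factor of $W(i)$. The same computation shows that $\omega$ and the view have exactly their law under $\mathbb P_0$.

Given $\omega$ and the final view, the marks and unobserved losses are independent across actions. A good action is never frozen. By (10), each good action independently brings the running regret up to $\kappa R/2$ with probability at least $\beta e^{-\lambda/25}/2$.

The adversary follows this process until the running regret reaches $\kappa R/2$, and then sets all losses to zero. By (9), it succeeds with probability at least
$$\tfrac1{20}\min\big\{1,\ \beta\delta e^{24\lambda/25}/20\big\}.\tag{12}$$

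To check (8), it suffices to bound the negative part of the regret to $X$ in the unstopped process. There the learner's loss has its null law. The conditional mean loss of $X$ is at most $\frac12+c_t(X)+64\beta\kappa\epsilon_t(X)$. So the negative part has mean at most $(\theta+64\beta)\kappa R+\sqrt T$, which is the bound in (8).

### V. Summing up

Since $\lambda\ge\ln(1/\delta)$, the probability in (12) is at least $c\delta^{1/25}$. This exceeds $\delta$ for small $\delta$, which proves (a).

If $\delta\le1/K$, then $\lambda\le3\ln(1/\delta)$. So the probability in (11) exceeds $\delta$ for small $\delta$, which proves (b).

For (c), take $\delta=1/e$. The success probability is at least $1/20$, by (11) if $\lambda\le17$ and by (12) otherwise. With (8),
$$\mathbb E[\mathrm{Reg}]\ge\kappa R/40-\kappa R/128-\sqrt T\ge\kappa R/100 .$$

For (d), take an $(R,\lambda)$-schedule for $\delta=1/(2K)$, with $1\le\lambda\le\ln(4K^2)$. Dividing its drift by $\sqrt\lambda$ gives an $(R/\sqrt\lambda,1)$-schedule for $\delta=1/e$. For this schedule, the proof of (c) uses only oblivious adversaries. ∎

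## C Proofs of Section 5

We use the following observation twice. Let $s_t\ge0$ be adapted, with $\sum_ts_t(i)\le1$ for all $i$, and put $f_t(i)=s_t(i)p_t(i)$. Since $f_t(i)=\mathbb E[s_t(i)\mathbb 1\{X=i\}\mid\mathcal F_t]$,
$$\mathbb E\sum_t|f_t|=\mathbb E\sum_ts_t(X),\qquad\mathbb E\Big[\sum_{r\ge t}f_r(N(i))\,\Big|\,\mathcal F_t\Big]\le P_t(i).\tag{13}$$

**Proof of Theorem 3.** For the lower bound, take the trivial filtration, $X\sim p$, and constant drift $R/T$.

Conversely, given an $(R,\lambda)$-schedule, set
$$s_t(i)=\min\Big\{\frac{T\epsilon_t(i)^2}{R^2},\ 1-\sum_{r<t}s_r(i)\Big\},\qquad x=\sum_tf_t .$$
On the event in (S1), Cauchy–Schwarz gives $\sum_ts_t(X)=1$. Hence $\mathbb E|x|\ge1/2$. Conditions (S3) and (S4) give $\|Ax\|_\infty\le T^2\lambda/R^3$ and $\delta\|x\|_\infty\le e^{-\lambda}$. By the symmetry of $A$, (13), (1) and (S2),
$$\mathbb E[x^\top Ax]\le2\,\mathbb E\sum_{t,i}f_t(i)P_t(i)\le2T\lambda/R^2 .$$

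So some outcome has $|x|-\frac{R^2}{8T\lambda}x^\top Ax\ge1/4$. For that outcome, $p=x/|x|$ satisfies
$$p^\top Ap\le\frac{32T\lambda}{R^2},\qquad\|Ap\|_\infty\le\frac{4T^2\lambda}{R^3},\qquad\lambda(p)\ge\max\{1,\lambda-\ln4\}\ge\frac\lambda3 .$$
Therefore $g\ge R/10$. ∎

**Proof of Theorem 4.** Take an $(R,\lambda)$-schedule. By (1) and Markov's inequality, there is an event $B$ of probability at least $1/4$ on which $\sum_t\epsilon_t(X)\ge R$ and $\sum_t\epsilon_t(X)^2P_t(X)\le4\lambda$. On $B$, Cauchy–Schwarz gives $\sum_t1/P_t(X)\ge R^2/(4\lambda)$.

Now condition on $B$. By Lemma 2(a), with probability at least $1/2$ all the new posteriors are at most $8p_t$. Thus $\Lambda\ge R^2/(32\lambda T)$, and Lemma 2(b) gives the first claim.

For the second claim, take a revelation satisfying (6) with $y\ge\max\{1,\Lambda/2\}$. Put $z_t(i)=\min\{1/P_t(i),8K\}$. By Lemma 2(a), the truncation affects $X$ with probability at most $1/8$. So the average of $z_t(X)$ is at least $y$ with probability at least $3/8$.

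Draw $T$ independent uniform indices from $[n]$, sort them, and reveal them at the start. This defines a revelation of length $T$. Since $T\ge96K$, Chebyshev's inequality shows that the sampled average of $z_t(X)$ is at least $y/2$ with overall probability at least $1/4$.

Use the drift $z_t/(8K)$, truncated when its total reaches $r=Ty/(16K)$. Lemma 3 applies with $a=r/(8K)$, $j=1$ and $\lambda=\ln(1/\delta)$. It gives
$$\Gamma_\delta\ge c\min\Big\{\frac{Ty}K,\ \sqrt{Ty\lambda},\ \Big(\frac{T^2y^2\lambda}{K^2}\Big)^{1/3}\Big\}.$$
The middle term is the smallest, because $Ty\ge K^4\lambda$. Corollary 1 completes the proof. ∎

**Proof of Theorem 5.**

*(a)* Taking $X$ uniform on a largest independent set gives $\Lambda\ge\alpha$. For the upper bound, we prove two estimates for every revelation and every $q>0$:
$$\mathbb P(P_t(X)\le q)\le2\alpha q,\qquad\mathbb P\big(\min_tP_t(X)\le q\big)\le\mathrm{mas}\cdot q .$$

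For the first, let $x$ be $p_t$ restricted to $\{i:P_t(i)\le q\}$. Let $\bar A$ be the adjacency matrix of the underlying undirected graph, with ones on the diagonal. The Motzkin–Straus inequality [18] states that $x^\top\bar Ax\ge|x|^2/\alpha$. Since $x^\top\bar Ax\le2q|x|$, we get $|x|\le2\alpha q$.

For the second, scan the rounds in order, and the vertices within each round. Select $i$ at time $t$ if $P_t(i)\le q$ and $i\notin N(j)$ for every previously selected $j$. No selected vertex points to an earlier one, so at most $\mathrm{mas}$ are selected. If $\min_tP_t(X)\le q$, then $X\in N(j)$ for some selected $j$. This has probability at most
$$\mathbb E\sum_{t,j}\mathbb 1\{j\text{ is selected at }t\}\,P_t(j)\le\mathrm{mas}\cdot q .$$

Suppose (6) holds. By the second estimate, the time average of $\min\{1/P_t(X),4\,\mathrm{mas}\}$ is at least $y$ with probability at least $1/4$. By the first, its mean is at most $2\alpha\ln(2e\,\mathrm{mas}/\alpha)$. The bound follows.

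*(b)* Order each set so that its edges point forward. Let $X$ be uniform on the union, and let $j\in[M]$ be its position in its set. Take $n=M$, and let $\mathcal F_t$ be generated by $\min\{j,t\}$. For $t\le j$,
$$P_t(X)\le\frac{j-t+1}{b(M-t+1)} .$$
So the average in (6) is at least $\frac{b(M-j+1)}M\ln(1+j)$. With probability at least $1/2$, both $j$ and $M-j+1$ are at least $M/4$.

*(c)* Every $x\in[0,1/d]^V$ satisfies
$$|x|\le\frac{\alpha_d}d+\sum_ix(i)\,x(N(i)).\tag{14}$$
To see this, sample each $i$ independently with probability $d\,x(i)$. Then repeatedly delete a vertex with at least $d$ remaining neighbours. Each deletion removes at least $d$ adjacent pairs, and at most $\alpha_d$ vertices remain. Taking expectations gives (14).

Suppose (6) holds. We may assume $y\ge\alpha$. Put $a_k=\alpha_{d_k}/d_k\le y$. Where $p_t(i)>0$, define
$$s_t(i)=\min\Big\{\frac1{ynP_t(i)},\ 1-\sum_{r<t}s_r(i)\Big\},\qquad\rho_t(i)=\frac{P_t(i)}{p_t(i)}\ge1 .$$
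Elsewhere set $s_t(i)=0$ and $\rho_t(i)=\infty$. Then $\mathbb E\sum_t|f_t|\ge1/2$. Let $x_t^k$ be $ynf_t$ restricted to $\{i:d_k\le\rho_t(i)<d_{k+1}\}$. On this set, $x_t^k(i)\le1/\rho_t(i)\le1/d_k$.

Fix $i$ and a power of two $z$. Let $\tau$ be the first time at which $\rho_t(i)\in[z,2z)$. Applying (13) at time $\tau$,
$$\mathbb E\sum_t\mathbb 1\{\rho_t(i)\in[z,2z)\}\frac{f_t(N(i))}{\rho_t(i)}\le\mathbb E\Big[\frac{P_\tau(i)}z;\,\tau\le n\Big]\le2\,\mathbb E[p_\tau(i);\,\tau\le n]\le2\,\mathbb P(X=i).$$
Summing over $i$ and over the $2^k$ powers of two in $[d_k,d_{k+1})$ gives
$$\mathbb E\sum_{t,i}x_t^k(i)\,x_t^k(N(i))\le2^{k+1}yn .$$

Apply (14) to $\gamma x_t^k$, with $\gamma=\sqrt{a_k/(2^ky)}\le1$. This yields
$$\frac1n\,\mathbb E\sum_t|x_t^k|\le\frac{a_k}\gamma+2^{k+1}\gamma y=3\sqrt{2^ka_ky}.$$
The left sides sum over $k$ to at least $y/2$, which proves the first inequality.

For the second, there are $O(\ln\ln(4K))$ indices with $d_k\le K$, and each has $2^ka_k\le h$. The other indices have $a_k=K/d_k$ and contribute $O(\sqrt{\ln K})=O(\sqrt h)$ in total.

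*(d)* Let $S$ attain $\alpha_d$, and put $M=\lceil\sqrt d\,\rceil$. Greedily remove disjoint chains of $2M$ elements from $S$.

Suppose at least half of $S$ remains. The remainder has no chain of $2M$ elements, so sorting it by height splits it into fewer than $2M$ antichains. Then $\Lambda\ge\alpha\ge\alpha_d/(4M)\ge c(\alpha_d/d)\ln(2d)$.

Otherwise we have at least $\alpha_d/(4M)$ chains. Order each so that its edges point forward, and call its two halves the head and the tail. If the tail of a chain $Q'$ has an edge into the tail of another chain $Q$, then by transitivity the whole head of $Q'$ points to the last vertex of $Q$. So each $Q$ has at most $d/M$ such chains $Q'$. Turán's theorem gives at least
$$\frac{\alpha_d/(4M)}{1+2d/M}\ge\frac{\alpha_d}{12d}$$
tails with no edges between them. Part (b) again gives $\Lambda\ge c(\alpha_d/d)\ln(2d)$. ∎

**The table.** The first four rows follow from (a) and (b), together with the fact that a random tournament has $\mathrm{mas}=\Theta(\ln K)$ with high probability [10].

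For the grid, a largest level set of the coordinate sum gives $\alpha\ge n^{D-1}/D$. For $d\le n^D$, cut the grid into cubes of side $l=\lceil d^{1/D}\rceil$. Group the cubes into at most $D\lceil n/l\rceil^{D-1}$ diagonals in the direction $(1,\dots,1)$. Points in different cubes of one diagonal are comparable, so a set counted by $\alpha_d$ has at most $d+l^D$ points on each diagonal. Hence
$$\alpha_d/d\le C_D\,n^{D-1}d^{-(D-1)/D},$$
where $C_D$ depends only on $D$. This also holds trivially for $d>n^D$. For $D\ge2$, part (c) then gives $\Lambda=O_D(n^{D-1})$.
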